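\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Memory or Refinement? A Sharp Criterion for Interval Markov Chain Abstractions of Hyperbolic Systems with Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An \emph{interval Markov chain} (IMC) abstraction of a stochastic system can be tightened by shrinking its cells or by remembering more of the cells visited. Van Zutphen et al.\ asked which properties of the system determine the better choice for a given number $B$ of stored intervals. We answer this question, as $B\to\infty$, for $C^2$ diffeomorphisms in dimension $n$ that have a hyperbolic chain recurrent set and are driven by small additive Gaussian noise. The base grid must be sufficiently fine, independently of the noise, and satisfy a generic boundary condition. We discard memory states of negligible probability, and measure the robust value-function width over likely states, for the worst Lipschitz cost and a fixed remaining horizon. Under refinement, this width decays as $B^{-1/(2n)}$. Under memory lengthening, its decay exponent tends to $\chi/h$ as the noise vanishes, where $h$ is the topological entropy and $\chi$ is the infimum of the absolute Lyapunov exponents. Hence memory wins if $h<2n\chi$, and refinement wins if $h>2n\chi$. Both cases occur. The main step is to determine the small-noise forgetting rate of the filter that observes the cells, including for unstable and chaotic dynamics.
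\end{abstract}

\section{Introduction}

Before an autonomous system is deployed, one would like a certificate that it performs acceptably despite random disturbances. For nonlinear continuous-state models, such certificates are commonly obtained from \emph{finite-state abstractions}~\cite{Survey}. \emph{Interval Markov chains} (IMCs) are well suited to this task, because robust dynamic programming on an IMC returns guaranteed lower and upper performance bounds~\cite{Givan}. The practical difficulty is the size of the model needed to bring the two bounds together.

The usual remedy is \emph{partition refinement}. Its error bounds~\cite{Soudjani} and its convergence~\cite{Gracia} have been studied in detail, and for deterministic systems there are information-theoretic limits on the accuracy attainable at a given size~\cite{DG}. A second remedy is \emph{memory lengthening}, in which an abstract state is a word of recently visited cells. This idea comes from the deterministic setting~\cite{Moor}, and Banse et al.~\cite{Banse} carried it over to stochastic systems.

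Van Zutphen, Banse, Herceg, Delimpaltadakis and Antunes~\cite{Source} recently constructed sound memory-dependent IMCs. They bound the resulting widths by the ambiguity that remains after filtering over a memory of length $\ell$. For linear-Gaussian systems they bound this ambiguity by a multiple of $\kappa^\ell$, where $\kappa=\|A\|_2$ if the noise is isotropic and small relative to the cells. Their results are upper bounds, so they cannot rank the two remedies. They also give no rate for nonlinear systems, or for unstable systems on coarse grids. The authors single out, as a central open problem, finding the properties of the concrete system that decide the comparison at a given budget.

The rate at which memory tightens intervals is a rate of \emph{filter forgetting}. Classical estimates use lower bounds on the transition density~\cite{AZ}, and these degenerate as the noise vanishes. Log-concavity gives better estimates when the drift is affine~\cite{Whiteley,Source}. For deterministic hyperbolic signals, exponential forgetting is known for log-Lipschitz likelihoods and regular priors~\cite{OKB}. An IMC abstraction, however, observes indicators of cells and must account for every point-mass prior. Moreover, a comparison with refinement needs the exact rate.

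This paper finds that rate and settles the comparison in the small-noise regime. We consider $C^2$ diffeomorphisms with a hyperbolic chain recurrent set, under additive Gaussian noise. The base grid is sufficiently fine, does not depend on the noise level, and has boundaries that carry no invariant mass. The contributions are as follows.
\begin{enumerate}
\item We show that the worst ambiguity over likely memory states decays exponentially in $\ell$, at a rate that tends to $\chi$ as the noise vanishes. Here $\chi$ is the infimum of the absolute Lyapunov exponents of periodic orbits. Expansion therefore helps memory exactly as much as contraction does. In the same limit, the growth rate of the number of stored states tends to the topological entropy $h$.
\item We deduce an ordering of the robust value-function widths, taken over likely states and $1$-Lipschitz costs at a fixed remaining horizon. For small noise and large budgets, memory is tighter by a power of the budget if $h<2n\chi$, and refinement is tighter by a power of the budget if $h>2n\chi$. We also give a mean-width bound valid for every horizon.
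\item We show that hyperbolicity cannot be dropped robustly. On the torus, every $C^2$ diffeomorphism outside our class is a $C^1$ limit of maps for which, on fine grids and for small noise, the tightening rate is arbitrarily close to zero.
\end{enumerate}

\section{Concrete system and comparison problem}

We first describe the dynamics and recall the abstraction of~\cite{Source}. We then state the assumptions under which the two methods are compared.

\subsection{Preliminaries}

Consider
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k)+\sigma w_k,\qquad w_k\sim\mathcal N(0,I_n)\ \text{independent},
\end{equation}
with transition density $t(x'|x)$ and kernel $\tau$. We treat two settings together. In the \emph{periodic} setting, $\X=\R^n/\mathbb Z^n$ and $f$ is a $C^2$ diffeomorphism of $\X$. In the \emph{absorbing} setting, $\X\subset\R^n$ is a hyper-rectangle and $f$ is a $C^2$ diffeomorphism of $\R^n$. A trajectory that leaves $\X$ then enters an absorbing state $\phi$ with exact cost $c_{\min}$, as in~\cite{Source}. The stage cost $c$ takes values in $[c_{\min},c_{\max}]$, and $C_c:=c_{\max}-c_{\min}$.

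Let $\Y$ be the uniform grid with $M$ cells per axis. Write $d_M$ for its cell diameter and $\partial\Y$ for the union of the cell boundaries. We take cells to be closed, which changes none of the intervals below. For a word $m=(y_0,\dots,y_\ell)\in\Y^{\ell+1}$ and $\xi\in y_0$, let $\mu_{\xi,m}$ be the law of $x_\ell$ given $x_0=\xi$ and $x_j\in y_j$ for $1\le j\le\ell$.

\begin{defn}[Memory-dependent IMC~\cite{Source}]
At stages $k\ge\ell$, the non-absorbing abstract states are the words $m\in\Y^{\ell+1}$. The cost interval of $m$, and the interval of the transition that drops $y_0$ and appends $y'$, are the ranges over $\xi\in y_0$ of
\[
\int c\,\dd\mu_{\xi,m}\qquad\text{and}\qquad\int\tau(y'|x)\,\mu_{\xi,m}(\dd x).
\]
The transition to $\phi$ is treated likewise. A probability vector within the transition intervals is a \emph{feasible row}. Starting from $\overline V_H=\underline V_H=0$, set
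\[
\overline V_k(m):=\overline c(m)+\max_p p^\top\overline V_{k+1},\qquad
\underline V_k(m):=\underline c(m)+\min_p p^\top\underline V_{k+1},
\]
where $p$ ranges over the feasible rows of $m$. The \emph{gap} is $G_k:=\overline V_k-\underline V_k$.
\end{defn}

This abstraction is sound~\cite[Theorem~3.5]{Source}. The \emph{remaining distributional ambiguity} of $m$ is
\[
\Delta(m):=\sup_{\xi,\xi'\in y_0}W_1(\mu_{\xi,m},\mu_{\xi',m}).
\]
By Kantorovich--Rubinstein duality, it is the largest cost-interval width at $m$ over all $1$-Lipschitz costs.

\subsection{The comparison problem}

Memory lengthening keeps $\Y$ and increases $\ell$. Partition refinement keeps $\ell=0$ and splits each cell into $N^n$ equal parts. Following~\cite{Source}, we compare them at an equal number of stored transition intervals. This budget governs the cost of dynamic programming. It does not include the cost of computing the intervals.

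An \emph{$\eta$-chain} is a finite sequence in $\X$ with $\dist(x_{j+1},f(x_j))\le\eta$ at every step. The \emph{chain recurrent set} $\Lambda$ consists of the points that lie on a periodic $\eta$-chain for every $\eta>0$. It is compact and invariant, and it carries every $f$-invariant probability measure on $\X$.

\begin{assum}[Hyperbolic recurrence]\label{as:hyp}
The set $\Lambda$ is nonempty, lies in the interior of $\X$, and is hyperbolic. That is, there is a continuous invariant splitting $E^s\oplus E^u$ over $\Lambda$ such that $Df^j|_{E^s}$ and $Df^{-j}|_{E^u}$ decay exponentially in $j\ge0$, uniformly on $\Lambda$.
\end{assum}

On the torus this is Axiom~A without cycles~\cite{FS}. It allows coexisting equilibria, periodic orbits, horseshoes and hyperbolic chaotic attractors.

\begin{defn}[Entropy and weakest exponent]
Let $h$ be the topological entropy of $f|_\Lambda$. For a point $z$ of period $p$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $Df^p(z)$, and define
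\[
\chi(z):=\frac1p\min_i\bigl|\log|\lambda_i|\bigr|,\qquad
\chi:=\inf\{\chi(z):z\in\Lambda\text{ periodic}\}.
\]
\end{defn}

Assumption~\ref{as:hyp} gives $0<\chi<\infty$. Neither $h$ nor $\chi$ depends on the grid or the noise. Our second assumption is the small-boundary condition of topological dynamics~\cite{Lind}. It excludes, for instance, an equilibrium on a cell boundary.

\begin{assum}[Null boundaries]\label{as:bd}
Every $f$-invariant probability measure on $\X$ gives zero mass to $\partial\Y$.
\end{assum}

\begin{prop}[Null boundaries are generic]\label{prop:generic}
Let Assumption~\ref{as:hyp} hold. For a Baire-generic smooth diffeomorphism $\psi$ close to the identity and supported in $\X$, the drift $\psi f\psi^{-1}$ satisfies both assumptions for every $M$, with the same $h$ and $\chi$.
\end{prop}

All proofs are in Appendix~\ref{sec:proofs}.

\section{Pruned memory-dependent IMC abstractions}

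Gaussian noise makes every word possible, but most words require many large disturbances. This section removes those words and relates the gaps to a single quantity attached to each remaining word.

\subsection{Likely and stored memory states}

\begin{defn}[Pruned abstraction]
The \emph{action} of $m=(y_0,\dots,y_\ell)$ is
\[
\mathcal A(m):=\min_{\hat x_j\in y_j}\ \sum_{j=0}^{\ell-1}\dist(\hat x_{j+1},f(\hat x_j))^2.
\]
A word is \emph{noise-free} if its action is zero. The sets of \emph{likely} and \emph{stored} words are
\[
\mathcal L_\ell:=\{m:\mathcal A(m)\le\sigma\ell\},\qquad
\mathcal W_\ell:=\{m:\mathcal A(m)\le2\sigma\ell\}.
\]
The pruned abstraction merges all words outside $\mathcal W_\ell$ into one absorbing state $\bot$ with cost interval $[c_{\min},c_{\max}]$, and adds up the corresponding transition intervals. Its budget is $B_\ell:=(|\Y|+1)|\mathcal W_\ell|$.
\end{defn}

Pruning preserves soundness, because $\bot$ carries trivial bounds. From now on, $G_k$ refers to the pruned abstraction.

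\begin{lem}[Effect of pruning]\label{lem:prune}
Let $\sigma\le1/(7n)$ and $k\ge\ell\ge1$. For every initial law, the memory state of the concrete process at time $k$ lies outside $\mathcal L_\ell\cup\{\phi\}$ with probability at most $e^{-\ell/(5\sigma)}$. Moreover, let $R:=\max_{x,x'\in\X}\dist(x',f(x))$. If $\ell\ge KR^2/\sigma$, then $\bot$ cannot be reached from $\mathcal L_\ell$ within $K$ steps.
\end{lem}

Fix a remaining horizon $K=H-k\ge1$ at a stage $k\ge\ell$. The \emph{robust value-function width} that we study is
\[
D^{(\ell)}:=\sup_{\Lip(c)\le1}\ \max_{m\in\mathcal L_\ell}G_k(m).
\]
By Lemma~\ref{lem:prune}, pruning does not change $D^{(\ell)}$ when $\ell$ is large. Let $D^{\rm pr}_N$ be the same supremum over the cells of the refined abstraction. At fixed $\sigma$, all transitions between refined cells have probability of order $N^{-n}$, so that model has no asymptotically negligible transitions to discard. The best widths within a budget $B$ are
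\[
D^{\rm mem}(B):=\inf\{D^{(\ell)}:\ell\ge1,\ B_\ell\le B\},\qquad
D^{\rm pr}(B):=\inf\{D_N^{\rm pr}:(MN)^{2n}\le B\}.
\]

\subsection{Relative interval widths}

For a word $m=(y_0,\dots,y_T)$ with $T\ge1$, and endpoints $x_0=\xi\in y_0$ and $x_T=\zeta\in y_T$, define
\[
Z_m(\xi,\zeta):=\int_{y_1\times\dots\times y_{T-1}}\ \prod_{j=0}^{T-1}t(x_{j+1}|x_j)\,\dd x_1\cdots\dd x_{T-1}.
\]
The density of $\mu_{\xi,m}$ is proportional to $Z_m(\xi,\cdot)$. We measure its dependence on $\xi$ by
\[
\Theta(m):=\sup_{\xi,\xi',\zeta,\zeta'}\log\frac{Z_m(\xi,\zeta)Z_m(\xi',\zeta')}{Z_m(\xi,\zeta')Z_m(\xi',\zeta)},
\qquad \omega(m):=\min\{1,e^{\Theta(m)}-1\}.
\]

\begin{lem}[Propagation of local widths]\label{lem:bellman}
For every stored word $m$, every stage $\ell\le j<H$ and every feasible row $p$ of $m$,
\[
\overline c(m)-\underline c(m)\le G_j(m)\le2C_c(H-j)\,\omega(m)+p^\top G_{j+1}.
\]
\end{lem}

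\section{Ordering the robust value-function widths}

\subsection{Exact exponents}

The first main result gives matching exponential rates for the size and the tightness of the abstraction.

\begin{thm}[Size and tightness under memory lengthening]\label{thm:rates}
Let Assumption~\ref{as:hyp} hold. There are constants $M_0$ and $a$, depending only on $f$ and $\X$, with the following property. Let $M\ge M_0$ satisfy Assumption~\ref{as:bd}, and let $\delta\in(0,\chi)$. Then there are $C,\sigma_0>0$, and for each $\sigma\le\sigma_0$ a constant $C_\sigma$, such that for all $\ell\ge1$,
\begin{gather}
e^{h\ell}\le B_\ell\le Ce^{(h+\delta)\ell},\label{eq:size}\\
\omega(m)\le\sigma^{-a}e^{-(\chi-\delta)\ell}\quad\text{for every }m\in\mathcal W_\ell,\label{eq:upper}\\
\Delta(m)\ge C_\sigma^{-1}e^{-(\chi+\delta)\ell}\quad\text{for some noise-free }m\in\Y^{\ell+1}.\label{eq:lower}
\end{gather}
\end{thm}

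Both lower bounds use only noise-free words. They therefore hold under any other pruning rule that keeps those words.

The proof of~\eqref{eq:upper} starts from the log-concavity argument of~\cite{Source,Whiteley}. For a nonlinear drift, the conditioned path law need not be log-concave. We restore this property by pinning \emph{both} ends of the path. Near $\Lambda$, an indefinite Lyapunov form of the kind introduced by Lewowicz~\cite{Lew} then makes the action uniformly convex. Convexity alone does not give the rate $\chi$, because contact with a cell boundary can mix stable and unstable directions. We show that such contacts occupy a small fraction of the time, and that each costs only a bounded factor. Between contacts, the path behaves as a Gaussian bridge of the linearized dynamics.

The lower bound~\eqref{eq:lower} comes from the second eigenvalue of the transition operator restricted to the cells of a periodic orbit. The link between forgetting and a spectral gap goes back to~\cite{AZ}, and local Gaussian operators along periodic orbits appear in~\cite{LC}.

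The second main result is the ordering.

\begin{thm}[Memory versus partition refinement]\label{thm:order}
Let Assumptions~\ref{as:hyp} and~\ref{as:bd} hold with $M\ge M_0$, and fix $K\ge1$. For each $\sigma>0$, the width $D^{\rm pr}(B)$ is of exact order $B^{-1/(2n)}$. For each $\varepsilon>0$, each sufficiently small $\sigma$, and all sufficiently large $B$ depending on $\sigma$,
\[
B^{-\chi/h-\varepsilon}\le D^{\rm mem}(B)\le B^{-\chi/h+\varepsilon}\quad\text{if }h>0,
\qquad
D^{\rm mem}(B)\le B^{-1/\varepsilon}\quad\text{if }h=0.
\]
Consequently, for every sufficiently small $\sigma$,
\[
\lim_{B\to\infty}\frac{D^{\rm mem}(B)}{D^{\rm pr}(B)}=
\begin{cases}0,&\text{if }h<2n\chi,\\ \infty,&\text{if }h>2n\chi.\end{cases}
\]
\end{thm}

In words, one more remembered cell multiplies the budget by about $e^h$ and the width by about $e^{-\chi}$. The ratio $h/\chi$ thus takes over the role that $2n$ plays for refinement.

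The upper bound also holds for long horizons and discontinuous costs, if the gap is averaged over the concrete process.

\begin{prop}[Mean width at every horizon]\label{prop:mean}
In the setting of Theorem~\ref{thm:rates}, with $\sigma$ sufficiently small, let $m_k$ be the pruned memory state of the concrete process at time $k$. For every initial law, every bounded measurable cost, and all $H\ge k\ge\ell\ge1$,
\[
\mathbb E[G_k(m_k)]\le3C_c(H-k)^2\sigma^{-a}e^{-(\chi-\delta)\ell}.
\]
\end{prop}

The left-hand side is the width of the expected-cost interval for stages $k,\dots,H-1$, when the abstraction starts from the law of $m_k$. For $C_c\le1$, it is at most $\varepsilon$ with a memory of length $O(\log(H/(\sigma\varepsilon)))$, even though the cells may be far larger than the noise.

\subsection{Non-hyperbolic systems}

Assumption~\ref{as:hyp} persists under $C^1$-small perturbations. On the torus, no system that violates it has a tightening rate that is robust to such perturbations.

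\begin{prop}[Slow tightening without hyperbolicity]\label{prop:nonhyp}
In the periodic setting, suppose that $f$ violates Assumption~\ref{as:hyp}, and let $\delta>0$. Every $C^1$ neighborhood of $f$ contains a smooth diffeomorphism $g$ with the following property. For all sufficiently large $M$, and then all sufficiently small $\sigma$, the abstraction of~\eqref{eq:system} with drift $g$ satisfies $D^{(\ell)}\ge C_\sigma^{-1}e^{-\delta\ell}$ for all $\ell\ge1$.
\end{prop}

\section{Examples}

\subsection{Linear-Gaussian and multistable systems}

Let $f(x)=Ax+\hat w$ in the absorbing setting. Suppose that $A$ is invertible with no eigenvalue on the unit circle, and that the fixed point lies in the interior of a cell. Then $\Lambda$ is that point and $h=0$. The proof of Theorem~\ref{thm:rates} allows $M_0=1$ here. On likely words, the small-noise contraction factor per remembered cell is therefore exactly
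\[
\kappa_*:=e^{-\chi}=\max_i\min\bigl\{|\lambda_i(A)|,\ |\lambda_i(A)|^{-1}\bigr\}<1.
\]
In this regime the coefficient of~\cite[Proposition~4.6]{Source} is $\|A\|_2$. For $A=3I_n$ it certifies no decay, whereas $\kappa_*=1/3$.

With pruning, memory wins for all these systems. If every word is stored and $M\ge2$, the budget is of order $M^{n\ell}$, and the limiting exponent of the width on likely states becomes $\chi/(n\log M)$. Memory then wins if $M\kappa_*^2<1$ and loses if $M\kappa_*^2>1$. The benchmark of~\cite{Source} has $M\kappa_*^2\approx0.12$. This agrees with the advantage of memory reported there, although we do not claim that its noise level is below $\sigma_0$.

More generally, suppose that $f$ is nonlinear and that $\Lambda$ consists of finitely many hyperbolic periodic orbits avoiding $\partial\Y$. Then again $h=0$. On a sufficiently fine grid, memory achieves any prescribed polynomial rate once the noise is small enough, whatever the dimension.

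\subsection{Chaotic systems on the torus}

Let $f(x)=A(x-v)+v$, where $A\in GL_n(\mathbb Z)$ is hyperbolic and all coordinates of $v$ are irrational. Then $\Lambda=\X$, and
\[
h=\sum_{|\lambda_i|>1}\log|\lambda_i|,\qquad\chi=\min_i\bigl|\log|\lambda_i|\bigr|.
\]

Assumption~\ref{as:bd} holds for every $M$. To see this, use the coordinate $u=x-v$, in which each boundary hyperplane is $\{u^{(i)}=s\}$ with $s$ irrational. If an invariant measure charged this set, multiple recurrence~\cite{Furst} would give $u$ and $r\ge1$ with $(A^{rj}u)^{(i)}=s$ for $j=0,\dots,n$. The Cayley--Hamilton theorem would then give $\det(I-A^r)\,s\in\mathbb Z$. This is impossible, since the determinant is a nonzero integer.

For $A_0=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, the limiting memory exponent is $1$, against $1/4$ for refinement. For $A=A_0\oplus A_0^q$ in dimension four, we have $h/\chi=q+1$ and $2n=8$. Memory wins for $1\le q\le6$, and refinement wins for $q\ge8$.

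\section{Conclusions and future work}

For hyperbolic dynamics with small Gaussian noise, on a fixed and sufficiently fine grid with null boundaries, two invariants of the noise-free map decide between memory and refinement at large budgets. Topological entropy sets the storage cost of memory, and the weakest Lyapunov exponent sets its benefit. For the statewise width over likely states, the threshold is $h=2n\chi$.

We have not treated the case of equality, nor estimated $\sigma_0$ or the budget at which the ordering sets in. Our results concern full-memory stages, and so exclude the first $\ell$ stages of the construction in~\cite{Source}. For the mean width we prove only an upper bound. Its exact exponent should also depend on how often each word occurs, and finding it would indicate how to assign different memory lengths to different words.

\appendix
\section{Technical results and proofs}\label{sec:proofs}

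Constants denoted by $C$ may change between occurrences. They never depend on $\sigma$, on the word, or on its length. Write
\[
t(x'|x)=(2\pi\sigma^2)^{-n/2}e^{-L(x,x')/\sigma^2},\qquad F_m:=-\sigma^2\log Z_m.
\]
In the absorbing setting, $L=L_0:=\frac12\dist(x',f(x))^2$. In the periodic setting, let $w$ be the shortest representative of $x'-f(x)$. Then
\[
L=L_0-\sigma^2\log\Bigl(1+\sum_{k\in\mathbb Z^n\setminus\{0\}}e^{-(|k|^2+2k\cdot w)/(2\sigma^2)}\Bigr).
\]
For $|w|\le1/4$, the correction is even in $w$ and is $O(e^{-1/(5\sigma^2)})$ in $C^2$. We use three standard tools.

\emph{(T1) Projective contraction.} By the Birkhoff--Hopf theorem~\cite{Birk,EN}, the operator with kernel $Z_m$ has contraction ratio exactly $\beta(m):=\tanh(\Theta(m)/4)$ in Hilbert's projective metric. Hence $\beta(m)\le\prod_i\beta(m_i)$ for any subwords $m_i$ of $m$ that share no step. Also $\omega\le8\beta$ and $\beta\le\Theta$.

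\emph{(T2) Strong log-concavity.} Let $\nu\propto e^{-S/\sigma^2}$ on a convex body in $\R^p$, where $D^2S\succeq\theta I$. Let $x^*$ minimize $S$ on that body. Then
\begin{equation}\label{eq:BL}
|\Cov_\nu(g,g')|\le\frac{\sigma^2}{\theta}\Lip(g)\Lip(g'),\qquad
\nu(|x-x^*|>r)\le2^{p/2}e^{-\theta r^2/(4\sigma^2)}.
\end{equation}
The first bound is the Brascamp--Lieb inequality~\cite{BL} combined with Cauchy--Schwarz. For the second, $S(x^*+se)-\theta s^2/2$ is nondecreasing along each ray with $|e|=1$. In polar coordinates, $|x-x^*|$ is therefore stochastically dominated by $\sigma|w|/\sqrt\theta$ with $w\sim\mathcal N(0,I_p)$, and $\mathbb Ee^{|w|^2/4}=2^{p/2}$.

\emph{(T3) Uniform rates.} Under Assumption~\ref{as:hyp}, for every $\chi'<\chi$,
\begin{equation}\label{eq:unif}
\|Df^j|_{E^s}\|+\|Df^{-j}|_{E^u}\|\le Ce^{-\chi'j}\quad\text{on }\Lambda,\text{ for all }j\ge0.
\end{equation}
Indeed, for a H\"older linear cocycle over a homeomorphism with the closing property, an upper bound on the exponents of periodic orbits gives the same uniform growth rate, up to any $\varepsilon>0$ \cite[Theorem~1.3 and the remarks after Theorem~1.4]{Kal}. The bundles $E^s,E^u$ are H\"older. The closing property follows from the Anosov closing lemma~\cite{KH}, because periodic orbits near $\Lambda$ lie in $\X$ and hence in $\Lambda$.

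\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Conjugation preserves Assumption~\ref{as:hyp}, $h$ and $\chi$. There are countably many grid hyperplanes over all $M$, and countably many periodic points in $\Lambda$. A generic $\psi$ maps none of these points to a grid hyperplane.

Fix integers $j_0<\dots<j_n$ and grid hyperplanes $P_0,\dots,P_n$. Where the points $f^{j_i}(x)$ are distinct and interior to $\X$, their images under $\psi$ can be varied independently. The requirements $\psi(f^{j_i}(x))\in P_i$ are then $n+1$ independent conditions on $n$ unknowns. By multijet transversality~\cite{GG}, they have no solution for generic $\psi$. Intersecting over the countably many choices, every orbit in $\psi(\Lambda)$ meets $\partial\Y$ at most $n$ times. Poincar\'e recurrence gives Assumption~\ref{as:bd}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
The concrete path shows that its word has action at most $\sigma^2\sum|w_j|^2$, where the sum has $\ell$ terms. This exceeds $\sigma\ell$ with probability at most $2^{n\ell/2}e^{-\ell/(4\sigma)}\le e^{-\ell/(5\sigma)}$. For the second claim, dropping the oldest cell and appending any cell increases the action by at most $R^2$.
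\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bellman}]
The lower bound follows from $\overline V_{j+1}\ge\underline V_{j+1}$. For the upper bound, the logarithm of $\dd\mu_{\xi,m}/\dd\mu_{\xi',m}$ has oscillation at most $\Theta(m)$. Both measures have mass one, so the ratio is at most $e^{\Theta(m)}$.

Integrating $c-c_{\min}$ gives $\overline c(m)-\underline c(m)\le C_c\omega(m)$. Integrating the transition probabilities shows that the widths in the row of $m$ sum to at most $e^{\Theta(m)}-1$. Any two feasible rows are thus within $\omega(m)$ in total variation. Replacing either optimizing row by $p$ changes the corresponding value by at most $(H-j-1)C_c\omega(m)$.
\end{proof}

Theorem~\ref{thm:rates} requires five lemmas.

\begin{lem}[Convexity of the pinned action]\label{lem:convex}
Let $\Gamma$ be a compact hyperbolic invariant set of $f$. There are $d_0,\theta>0$ and $b\ge\theta$ with the following property. Call a step $(y,y')$ \emph{regular} if there are $\hat x\in y$ and $\hat x'\in y'$, both within $d_0$ of $\Gamma$, with $\dist(\hat x',f(\hat x))\le d_0$. If $d_M\le d_0$, there are quadratic forms $q_y$ such that, for small $\sigma$ and every regular step, on all of $y\times y'$,
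\begin{equation}\label{eq:convex}
D^2L[(u,u'),(u,u')]+q_y(u)-q_{y'}(u')\ge\theta(|u|^2+|u'|^2),\qquad\|\partial_1\partial_2L\|\le b.
\end{equation}
If $f$ is affine on $\R^n$, then $d_0$ can be taken arbitrarily large.
\end{lem}

\begin{proof}
For $z\in\Gamma$ and $u=u^s+u^u$, define the continuous family of forms
\[
\tilde q_z(u):=\sum_{j\ge0}|Df^j(z)u^s|^2-\sum_{j\ge1}|Df^{-j}(z)u^u|^2.
\]
With $A=Df(z)$, we have $\tilde q_z(u)-\tilde q_{f(z)}(Au)=|u^s|^2+|u^u|^2\ge|u|^2/2$. Putting $v=u'-Au$, it follows that
\[
\tilde q_z(u)-\tilde q_{f(z)}(u')\ge|u|^2/4-C|v|^2.
\]
The Hessian of $L_0$ at $(z,f(z))$ is the form $|v|^2$. For small $s>0$ and some $\theta>0$, therefore,
\[
|v|^2+s\tilde q_z(u)-s\tilde q_{f(z)}(u')\ge s|u|^2/4+|v|^2/2\ge2\theta(|u|^2+|u'|^2).
\]
For each cell $y$ within $d_0$ of $\Gamma$, choose $z_y\in\Gamma$ within $d_0$ of $y$, and set $q_y:=s\tilde q_{z_y}$. On a regular step, $(x,x',z_{y'})$ is within $O(d_0)$ of $(z_y,f(z_y),f(z_y))$. Uniform continuity gives the first inequality for small $d_0$ and $\sigma$. The second holds because $Df$ is bounded on $\X$. In the affine case, $\Gamma$ is the fixed point and $D^2L$ is constant, so $d_0$ need not be small.
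\end{proof}

We take $\Gamma=\Lambda$ unless stated otherwise. Let $m=(y_0,\dots,y_T)$ have only regular steps, and put $S:=\sum_{j<T}L(x_j,x_{j+1})$. Fix any two coordinates $x_i,x_j$. Summing~\eqref{eq:convex} from $i$ to $j$ makes the forms $q_y$ telescope, so $D^2S\succeq\theta I$ in the coordinates strictly between $i$ and $j$. In particular, (T2) applies to the \emph{bridge law} $\nu\propto e^{-S/\sigma^2}$ of $(x_1,\dots,x_{T-1})$, with $x_0=\xi$ and $x_T=\zeta$. For $T\ge2$, differentiation under the integral gives
\begin{equation}\label{eq:cov}
\partial_1\partial_2F_m(\xi,\zeta)=-\sigma^{-2}\Cov_\nu\bigl(\nabla_1L(\xi,x_1),\nabla_2L(x_{T-1},\zeta)\bigr).
\end{equation}
Integrating along segments in $y_0$ and $y_T$ gives, for $T\ge1$,
\begin{equation}\label{eq:theta}
\Theta(m)\le d_M^2\,\sigma^{-2}\sup\|\partial_1\partial_2F_m\|.
\end{equation}

\begin{lem}[Blocks away from the boundaries]\label{lem:block}
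Let Assumption~\ref{as:hyp} hold with $d_M\le d_0$, and let $0<\chi'<\chi$. There is $Q\ge2$ such that, for every $\rho>0$, there is $r\in(0,\rho/3)$ with the following property for all small $\sigma$. Let $z_0,\dots,z_Q$ be an orbit segment in $\Lambda$ at distance at least $\rho$ from $\partial\Y$, with word $m$. If $|\xi-z_0|\le3r$ and $|\zeta-z_Q|\le3r$, then
\[
\|\partial_1\partial_2F_m(\xi,\zeta)\|\le\theta e^{-\chi'Q}.
\]
\end{lem}

\begin{proof}
\emph{Step 1. The linearized system.} Put $A_j:=Df(z_j)$, $\Phi_{k,j}:=Df^{k-j}(z_j)$, and
\[
W:=\sum_{j=1}^Q\Phi_{Q,j}\Phi_{Q,j}^\top\succeq I.
\]
Fix $\chi''\in(\chi',\chi)$. We claim that, with $C$ independent of $Q$ and $z_0$,
\begin{equation}\label{eq:gram}
\|\Phi_{Q,0}^\top W^{-1}\|\le CQe^{-\chi''Q}.
\end{equation}
For a unit vector $e$, set $v_j:=\Phi_{Q,j}^\top W^{-1}e$. Then $|v_Q|\le1$ and $e=\sum_{j=1}^Q\Phi_{Q,j}v_j$. Split $v_j=v_j^s+v_j^u$ using the transposes of the projections onto $E^s$ and $E^u$. By invariance, each component satisfies $v_j^{\bullet}=\Phi_{k,j}^\top v_k^{\bullet}$ for all $j,k$. Thus~\eqref{eq:unif} gives
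\[
|v_j^s|\le Ce^{-\chi''(Q-j)},\qquad|v_j^u|\le Ce^{-\chi''j}|v_0^u|.
\]
Taking the inner product of the identity for $e$ with $v_Q^u$ yields
\[
\sum_{j=1}^Q|v_j^u|^2=v_Q^u\cdot e-\sum_{j=1}^Qv_j^u\cdot v_j^s\le CQe^{-\chi''Q}|v_0^u|.
\]
Since $|v_0^u|\le C|v_1^u|$, we obtain $|v_0^u|\le CQe^{-\chi''Q}$. With the bound on $v_0^s$, this proves~\eqref{eq:gram}. Fix $Q$ so that its right-hand side is at most $\frac12\theta e^{-\chi'Q}$.

\emph{Step 2. The Gaussian limit.} If the lemma failed for some $\rho$, there would be counterexamples with $r\to0$ and $\sigma\to0$. Along a subsequence, the word is constant, the orbit segments converge to some $(z_j)$, and $(\xi,\zeta)\to(z_0,z_Q)$. The functions $S$ converge in $C^2$ to a function whose unique minimizer is $(z_1,\dots,z_{Q-1})$. Their minimizers $x^*$ converge to this interior point, so eventually $\nabla S(x^*)=0$.

Substitute $x=x^*+\sigma u$. The weight $e^{-(S(x)-S(x^*))/\sigma^2}$ is at most $e^{-\theta|u|^2/2}$. It converges pointwise to
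\[
\exp\Bigl(-\frac12\sum_{j<Q}|u_{j+1}-A_ju_j|^2\Bigr),\qquad u_0=u_Q=0.
\]
Center the two gradients in~\eqref{eq:cov} at $x^*$ and divide them by $\sigma$. They are then bounded by $b|u|$, and converge to $-A_0^\top u_1$ and $-A_{Q-1}u_{Q-1}$. By dominated convergence,~\eqref{eq:cov} tends to the same expression for the unconstrained system $u_{j+1}=A_ju_j+w_j$. For that system,
\[
F(\xi,\zeta)=\tfrac12(\zeta-\Phi_{Q,0}\xi)^\top W^{-1}(\zeta-\Phi_{Q,0}\xi)+\text{const}.
\]
The limit is therefore $-\Phi_{Q,0}^\top W^{-1}$, which contradicts the choice of $Q$.
\end{proof}

\begin{lem}[Where chains spend their time]\label{lem:chains}
Let Assumptions~\ref{as:hyp} and~\ref{as:bd} hold.
\begin{enumerate}
\item[(a)] For each $\rho>0$ there are $\eta,C>0$ such that every $\eta$-chain has at most $C$ points at distance at least $\rho$ from $\Lambda$.
\item[(b)] For each $\varepsilon>0$ there are $\rho,\eta,C>0$ such that every $\eta$-chain with $T$ steps has at most $\varepsilon T+C$ points within $2\rho$ of $\partial\Y$.
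\end{enumerate}
Points are counted by their indices.
\end{lem}

\begin{proof}
(a) A limit of points on periodic $\eta$-chains, with $\eta\to0$, belongs to $\Lambda$. By compactness, for some $\eta$ no point at distance at least $\rho$ from $\Lambda$ lies on a periodic $2\eta$-chain. Two such points of one $\eta$-chain must then be more than $\eta$ apart, since otherwise the chain between them could be closed. Compactness of $\X$ bounds their number.

(b) The invariant probability measures form a weakly compact set. By Assumption~\ref{as:bd}, there is thus a $\rho$ for which the closed $2\rho$-neighborhood $U$ of $\partial\Y$ has mass less than $\varepsilon$ under all of them. Suppose that, for every $i$, some $(1/i)$-chain with $T_i$ steps has more than $\varepsilon T_i+i$ points in $U$. Then $T_i\to\infty$. Any weak limit of the empirical measures of these chains is invariant and gives $U$ mass at least $\varepsilon$, a contradiction.
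\end{proof}

\begin{lem}[Forgetting along one stretch]\label{lem:stretch}
Let Assumptions~\ref{as:hyp} and~\ref{as:bd} hold with $d_M\le d_0$, and let $0<\gamma<\chi$. There are $\eta,C>0$ such that the following holds for small $\sigma$. If $1\le T\le1/\sigma$, and the word $m=(y_0,\dots,y_T)$ contains an $\eta$-chain $\hat x_j\in y_j$ that stays within $d_0$ of $\Lambda$, then
\[
\Theta(m)\le C\sigma^{-2}e^{-\gamma T}.
\]
\end{lem}

\begin{proof}
\emph{Step 1. Constants.} Choose $\chi'\in(\gamma,\chi)$ and $\varepsilon>0$ with
\begin{equation}\label{eq:eps}
\chi'-2\varepsilon\bigl(\chi'+\log(b/\theta)\bigr)\ge\gamma.
\end{equation}
Take $Q$ from Lemma~\ref{lem:block}. Next take $\rho$ from Lemma~\ref{lem:chains}(b), applied with $\varepsilon/(2Q)$, and then $r$ from Lemma~\ref{lem:block}. Choose $r'$ and $\eta$ so that an $\eta$-chain starting within $r'$ of a point $z\in\Lambda$ stays within $r$ of the orbit of $z$ for $Q$ steps. Finally, decrease $\eta$ so that both parts of Lemma~\ref{lem:chains} apply, part (a) with distance $r'$, and so that $\eta\le d_0$ and $\eta^2\le\varepsilon\theta r^2/(2Q)$.

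All steps of $m$ are regular. By~\eqref{eq:theta}, it suffices to show $\|\partial_1\partial_2F_m(\xi,\zeta)\|\le Ce^{-\gamma T}$ for each fixed $\xi\in y_0$ and $\zeta\in y_T$. The case $T=1$ follows from~\eqref{eq:convex}, so let $T\ge2$.

\emph{Step 2. Most blocks are good.} Let $x^*$ minimize $S$ over $y_1\times\dots\times y_{T-1}$. Compare it with $(\hat x_1,\dots,\hat x_{T-1})$, keeping the endpoints $\xi,\zeta$. Strong convexity gives
\[
\frac\theta2\sum_{j=1}^{T-1}|\hat x_j-x_j^*|^2\le S(\hat x)-S(x^*)\le\frac{T\eta^2}{2}+C.
\]
Here $C$ covers the two end steps and the correction $L-L_0$. Hence $|\hat x_j-x_j^*|>r$ for at most $\varepsilon T/(2Q)+C$ indices.

Divide $[1,T-1]$ into consecutive blocks $[i,i+Q]$, leaving fewer than $Q$ steps over. Call a block \emph{good} if
\begin{itemize}
\item $\hat x_i$ is within $r'$ of $\Lambda$;
\item all its points $\hat x_j$ are farther than $2\rho$ from $\partial\Y$;
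\item $|\hat x_j-x_j^*|\le r$ at both of its ends.
\end{itemize}
Each index belongs to at most two blocks. By Lemma~\ref{lem:chains} and the count above, at most $2\varepsilon T+C$ steps lie outside good blocks.

In a good block, the chain stays within $r$ of an orbit segment in $\Lambda$. That segment has the same cells and is at distance at least $\rho$ from $\partial\Y$. Lemma~\ref{lem:block} therefore applies to the block whenever its endpoints are within $r$ of $x_i^*$ and $x_{i+Q}^*$.

\emph{Step 3. Localization.} If $j$ is an end of a good block, let $\Omega_j:=\{x\in y_j:|x-x_j^*|\le r\}$. Otherwise let $\Omega_j:=y_j$. Let $\nu'$ be $\nu$ conditioned on $\prod_j\Omega_j$. The gradients in~\eqref{eq:cov} are bounded. By~\eqref{eq:BL}, replacing $\nu$ with $\nu'$ changes~\eqref{eq:cov} by at most
\[
C\sigma^{-2}\,2^{nT/2}e^{-\theta r^2/(4\sigma^2)}.
\]
Since $T\le1/\sigma$, this is at most $e^{-\gamma T}$ for small $\sigma$.

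\emph{Step 4. Backward propagation.} Under $\nu'$, the coordinates form a Markov chain. Fix a unit vector $e'$, and define on $\Omega_j$
\[
g_j(x):=\mathbb E_{\nu'}\bigl[e'\cdot\nabla_2L(x_{T-1},\zeta)\,\big|\,x_j=x\bigr].
\]
Then $\Lip(g_{T-1})\le b$. Let $[i,j]\subseteq[1,T-1]$ be a good block or a single step outside the good blocks, and let $m'=(y_i,\dots,y_j)$. No cell strictly between $i$ and $j$ was reduced in Step~3. The density of $x_j$ given $x_i=x$ is thus proportional to $e^{-F_{m'}(x,x_j)/\sigma^2}$ times a function of $x_j$ alone. For any unit vector $e$,
\[
e\cdot\nabla g_i(x)=-\sigma^{-2}\Cov_{\nu'}\bigl(g_j(x_j),\,e\cdot\nabla_1F_{m'}(x,x_j)\,\big|\,x_i=x\bigr).
\]
The conditional law of $(x_{i+1},\dots,x_{T-1})$ is a bridge law on a convex body, so~\eqref{eq:BL} gives
\[
\Lip(g_i)\le\theta^{-1}\sup_{\Omega_i\times\Omega_j}\|\partial_1\partial_2F_{m'}\|\cdot\Lip(g_j).
\]
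The factor is at most $e^{-\chi'Q}$ for a good block, and at most $b/\theta$ for a single step. By Step~2 and~\eqref{eq:eps},
\[
\Lip(g_1)\le b\,(b/\theta)^{2\varepsilon T+C}e^{-\chi'(T-2\varepsilon T-C)}\le Ce^{-\gamma T}.
\]
One more application of~\eqref{eq:BL} gives
\[
\sigma^{-2}\bigl|\Cov_{\nu'}\bigl(e\cdot\nabla_1L(\xi,x_1),g_1(x_1)\bigr)\bigr|\le(b/\theta)\Lip(g_1)\le Ce^{-\gamma T}.
\]
Together with Step~3, this bounds~\eqref{eq:cov} as required.
\end{proof}

\begin{lem}[Ambiguity along a periodic orbit]\label{lem:periodic}
Let $z$ be a hyperbolic periodic point whose orbit lies in $\X\setminus\partial\Y$. Suppose that~\eqref{eq:convex} holds on the steps of its word. Let $m_\ell$ be the word of $f^{-\ell}(z),\dots,z$. For each $\delta>0$ and all small $\sigma$, there is $C_\sigma$ such that
\[
\Delta(m_\ell)\ge C_\sigma^{-1}e^{-(\chi(z)+\delta)\ell}\qquad\text{for all }\ell\ge1.
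\]
\end{lem}

\begin{proof}
Let $p$ be the period, and write $z_j=f^j(z)\in y_j$ and $A_j=Df(z_j)$. Define operators $\mathcal T_j:L^2(y_{j+1})\to L^2(y_j)$ by
\[
\mathcal T_j\varphi(x):=\int_{y_{j+1}}t(x'|x)\varphi(x')\,\dd x',\qquad\mathcal T:=\mathcal T_0\cdots\mathcal T_{p-1}.
\]

\emph{Step 1. A limit operator.} Conjugate by the maps $\varphi\mapsto e^{-q_{y_j}(u)/2}\varphi(z_j+\sigma u)$, and extend by zero to $L^2(\R^n)$. This preserves the nonzero eigenvalues of $\mathcal T$. On the rescaled cells, the kernel of $\mathcal T_j$ becomes
\[
(2\pi)^{-n/2}\exp\Bigl(-\sigma^{-2}L(z_j+\sigma u,z_{j+1}+\sigma u')-\tfrac12q_{y_j}(u)+\tfrac12q_{y_{j+1}}(u')\Bigr).
\]
At $(z_j,z_{j+1})$ we have $\nabla L=0$ and $L=o(\sigma^2)$. By Taylor's formula and~\eqref{eq:convex}, the kernel is at most $Ce^{-\theta(|u|^2+|u'|^2)/2}$. The rescaled cells exhaust $\R^n$, and $\sigma^{-2}L$ converges pointwise to $\frac12|u'-A_ju|^2$. The kernels therefore converge in $L^2$. Hence the conjugate of $\mathcal T$ converges in Hilbert--Schmidt norm to an operator $\mathcal G$.

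\emph{Step 2. Its spectrum.} Put $\Phi:=Df^p(z)$. For $k\ge2$, the trace of $\mathcal G^k$ is the cyclic integral of the limit kernels, in which the forms $q_{y_j}$ cancel. What remains is the integral over $u$ of a centered Gaussian density evaluated at $u-\Phi^ku$.

Let $J$ be the product of the moduli of the eigenvalues of $\Phi$ outside the unit circle. Let $s_1,\dots,s_n$ list the eigenvalues inside the circle and the reciprocals of those outside. Then
\[
\operatorname{tr}\mathcal G^k=\frac1{|\det(I-\Phi^k)|}=J^{-k}\prod_{i=1}^n\frac1{1-s_i^k}=\sum_{\alpha\in\mathbb N_0^n}(J^{-1}s^\alpha)^k.
\]
These traces determine the regularized Fredholm determinant of $\mathcal G$, and hence its nonzero eigenvalues~\cite{Simon}. The eigenvalues are thus the numbers $J^{-1}s^\alpha$. Their two largest moduli are $J^{-1}$ and $J^{-1}e^{-p\chi(z)}$.

Nonzero eigenvalues of compact operators are continuous under norm convergence. So $\mathcal T$ has spectral radius $\varrho_1$ and a different eigenvalue $\varrho_2$ with $|\varrho_2|/\varrho_1\to e^{-p\chi(z)}$ as $\sigma\to0$.

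\emph{Step 3. A cost that detects $\varrho_2$.} Fix $\sigma$ so small that $|\varrho_2|/\varrho_1\ge e^{-p(\chi(z)+\delta)}$. The kernel of $\mathcal T$ is continuous and strictly positive. By Jentzsch's theorem~\cite{Birk}, $\varrho_1^{-k}\mathcal T^k1$ converges uniformly to a positive eigenfunction $\varphi_1$. Let $\varphi_2$ be an eigenfunction for $\varrho_2$. It is Lipschitz because $t$ is $C^1$, and $\varphi_2/\varphi_1$ is not constant. As $k\to\infty$,
\[
\int\varphi_2\,\dd\mu_{\xi,m_{kp}}=\frac{\mathcal T^k\varphi_2(\xi)}{\mathcal T^k1(\xi)}=\Bigl(\frac{\varrho_2}{\varrho_1}\Bigr)^k\Bigl(\frac{\varphi_2(\xi)}{\varphi_1(\xi)}+o(1)\Bigr).
\]
Testing with the real and imaginary parts of $\varphi_2$ gives $\Delta(m_{kp})\ge C_\sigma^{-1}|\varrho_2/\varrho_1|^k$ for large $k$. Finally, each $\mu_{\xi,m_{\ell+1}}$ is a mixture of the measures $\mu_{\xi',m_\ell}$. Thus $\Delta(m_\ell)$ is nonincreasing, as in~\cite[Proposition~4.4]{Source}, and the bound extends to all $\ell$.
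\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Choose $M_0$ so that $d_{M_0}\le d_0$ and $4d_{M_0}$ is below an expansivity constant of $f|_\Lambda$. For an affine drift on $\R^n$, neither condition restricts $M_0$.

\emph{Size.} Let $I_Q$ be the set of noise-free words with $Q$ cells. Its cardinality is submultiplicative, so
\[
h_\Y:=\lim_QQ^{-1}\log|I_Q|=\inf_QQ^{-1}\log|I_Q|.
\]
By expansivity, $h$ is the growth rate of maximal $(Q,d_M)$-separated subsets of $\Lambda$~\cite{Walters}. Separated points cannot share a word, so $h_\Y\ge h$. This proves the lower bound in~\eqref{eq:size}.

For the reverse inequality, let $\Sigma$ be the subshift of bi-infinite words all of whose finite subwords are noise-free. By compactness, for each $Q$, every $Q$-subword far enough from both ends of a noise-free word occurs in $\Sigma$. Hence $h_\Y$ is the entropy of $\Sigma$. Again by compactness, $\Sigma$ is a factor of
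\[
\{(x,(y_j)_{j\in\mathbb Z}):f^j(x)\in y_j\text{ for all }j\}.
\]
Under any invariant measure on this space, Assumption~\ref{as:bd} implies that $x$ determines $(y_j)$ almost surely. The entropy of the measure thus equals that of its projection to $\X$, which is at most $h$. The variational principle~\cite{Walters} gives $h_\Y\le h$.

Choose $Q$ with $(2|I_Q|)^{1/Q}\le e^{h+\delta/2}$. By compactness, there is $\eta'>0$ such that every word of $Q$ cells containing an $\eta'$-chain belongs to $I_Q$. Split a stored word into blocks of $Q$ cells and a shorter remainder. At most $2\sigma\ell/\eta'^2$ blocks lie outside $I_Q$. Specifying the positions of those blocks, and the contents of all blocks and the remainder, gives
\[
|\mathcal W_\ell|\le(2|I_Q|)^{(\ell+1)/Q}\,|\Y|^{Q(1+2\sigma\ell/\eta'^2)}.
\]
For small $\sigma$, this proves the upper bound in~\eqref{eq:size}.

\emph{Upper bound on the widths.} Apply Lemma~\ref{lem:stretch} with $\gamma=\chi-\delta/2$. By Lemma~\ref{lem:chains}(a), after decreasing $\eta$, every $\eta$-chain has at most $K_0$ points at distance at least $d_0$ from $\Lambda$. The constant $K_0$ depends only on $f$ and $\X$.

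Let $m\in\mathcal W_\ell$, and let $\hat x$ attain its action. Delete the steps with $\dist(\hat x_{j+1},f(\hat x_j))>\eta$, of which there are at most $2\sigma\ell/\eta^2$. Cut what remains at the multiples of $\lfloor1/\sigma\rfloor$. This leaves at most $1+C\sigma\ell$ chains. From each, delete the steps adjacent to its at most $K_0$ points far from $\Lambda$.

Put $J_\ell:=(K_0+1)(1+C\sigma\ell)$. There remain at most $J_\ell$ subwords, with at least $\ell-2J_\ell$ steps in total, and Lemma~\ref{lem:stretch} applies to each. By (T1), for small $\sigma$,
\[
\omega(m)\le8(C\sigma^{-2})^{J_\ell}e^{-\gamma(\ell-2J_\ell)}\le8\sigma^{-3J_\ell}e^{-\gamma\ell}.
\]
Since $\sigma\log(1/\sigma)\to0$, this gives~\eqref{eq:upper} with $a=3K_0+4$.

\emph{Lower bound on the widths.} Choose a periodic point $z\in\Lambda$ with $\chi(z)\le\chi+\delta/2$. By Assumption~\ref{as:bd}, its orbit avoids $\partial\Y$, and its steps are regular. Lemma~\ref{lem:periodic}, applied with $\delta/2$, gives~\eqref{eq:lower}.
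\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
\emph{Refinement.} On any refined cell, the distance to a corner is a $1$-Lipschitz cost whose interval has width $d_M/N$. Conversely, every $1$-Lipschitz cost has interval widths at most $d_M/N$. For fixed $\sigma$, the density $t$ is Lipschitz, so two feasible rows differ by $O(1/N)$ in total variation. The recursion used in Lemma~\ref{lem:bellman} then gives $D_N^{\rm pr}=O(1/N)$; see also~\cite[Theorem~4.3]{Source}. Hence $D^{\rm pr}(B)$ has order $B^{-1/(2n)}$.

\emph{Memory.} For a $1$-Lipschitz cost we may take $C_c\le\operatorname{diam}\X$. Lemma~\ref{lem:bellman} and~\eqref{eq:lower} give $D^{(\ell)}\ge C_\sigma^{-1}e^{-(\chi+\delta)\ell}$ for all $\ell$. For $\ell\ge KR^2/\sigma$, Lemmas~\ref{lem:prune} and~\ref{lem:bellman} and~\eqref{eq:upper} give
\[
D^{(\ell)}\le2\operatorname{diam}(\X)K^2\sigma^{-a}e^{-(\chi-\delta)\ell}.
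\]
By~\eqref{eq:size}, the length $\ell=\lfloor\log(B/C)/(h+\delta)\rfloor$ is within budget. Thus $D^{\rm mem}(B)=O(B^{-(\chi-\delta)/(h+\delta)})$ at fixed $\sigma$. If $h>0$, every length within budget satisfies $\ell\le h^{-1}\log B$, so $D^{\rm mem}(B)\ge C_\sigma^{-1}B^{-(\chi+\delta)/h}$. Taking $\delta$ small proves the stated bounds, and comparing $\chi/h$ with $1/(2n)$ gives the limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Given the entire history of cells, the law of the next cell is a mixture over $\xi$ of the rows that define the intervals. It is therefore a feasible row. Apply Lemma~\ref{lem:bellman} with this row at successive stages, until the process reaches $\phi$ or $\bot$, or time $H$. Write $K=H-k$. The local terms sum to at most $2C_cK^2\max_{\mathcal W_\ell}\omega$. The gap is zero at $\phi$ and at most $KC_c$ at $\bot$. By Lemma~\ref{lem:prune}, the probability of reaching $\bot$ is at most $Ke^{-\ell/(5\sigma)}$. The claim now follows from~\eqref{eq:upper} for small $\sigma$.
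\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonhyp}]
Aoki and Hayashi~\cite{Aoki,Hayashi} proved that if all periodic points of all diffeomorphisms in a $C^1$ neighborhood of $f$ are hyperbolic, then $f$ satisfies Axiom~A without cycles. This would imply Assumption~\ref{as:hyp}. Some arbitrarily $C^1$-close map therefore has a non-hyperbolic periodic orbit.

By Franks' lemma~\cite{Franks}, a further small perturbation keeps this orbit and multiplies each derivative along it by $e^s$. For a suitable small $s\in(0,\delta/2)$, the orbit becomes hyperbolic and has an exponent equal to $s$. Having a hyperbolic periodic point $z$ with $\chi(z)<\delta/2$ is a $C^1$-open property, so we may take the map to be smooth. Conjugating by a small translation gives a map $g$ for which all coordinates of the orbit are irrational. The orbit then avoids $\partial\Y$ for every $M$.

For large $M$, Lemma~\ref{lem:convex} applies to $g$ with $\Gamma$ equal to this orbit. Lemmas~\ref{lem:periodic} and~\ref{lem:bellman} give the result.
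\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aoki} N. Aoki. The set of Axiom A diffeomorphisms with no cycles. \emph{Bol. Soc. Brasil. Mat.}, 23, 1992.
\bibitem{AZ} R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33, 1997.
\bibitem{Banse} A. Banse, G. Delimpaltadakis, L. Laurenti, M. Mazo Jr., and R. M. Jungers. Memory-dependent abstractions of stochastic systems through the lens of transfer operators. In \emph{HSCC}, 2025. arXiv:2502.04240.
\bibitem{Birk} G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85, 1957.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{DG} G. Delimpaltadakis and G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.
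\bibitem{EN} S. P. Eveson and R. D. Nussbaum. An elementary proof of the Birkhoff--Hopf theorem. \emph{Math. Proc. Cambridge Philos. Soc.}, 117, 1995.
\bibitem{FS} J. E. Franke and J. F. Selgrade. Hyperbolicity and chain recurrence. \emph{J. Differential Equations}, 26, 1977.
\bibitem{Franks} J. Franks. Necessary conditions for stability of diffeomorphisms. \emph{Trans. Amer. Math. Soc.}, 158, 1971.
\bibitem{Furst} H. Furstenberg. Ergodic behavior of diagonal measures and a theorem of Szemer\'edi on arithmetic progressions. \emph{J. Analyse Math.}, 31, 1977.
\bibitem{Givan} R. Givan, S. Leach, and T. Dean. Bounded-parameter Markov decision processes. \emph{Artificial Intelligence}, 122, 2000.
\bibitem{GG} M. Golubitsky and V. Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.
\bibitem{Gracia} I. Gracia and M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.
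\bibitem{Kal} B. Kalinin. Liv\v sic theorem for matrix cocycles. \emph{Ann. of Math.}, 173, 2011. arXiv:0808.0350.
\bibitem{KH} A. Katok and B. Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\bibitem{Survey} A. Lavaei, S. Soudjani, A. Abate, and M. Zamani. Automated verification and synthesis of stochastic hybrid systems: A survey. \emph{Automatica}, 146, 2022.
\bibitem{Lew} J. Lewowicz. Lyapunov functions and topological stability. \emph{J. Differential Equations}, 38, 1980.
\bibitem{Lind} E. Lindenstrauss. Mean dimension, small entropy factors and an embedding theorem. \emph{Publ. Math. IH\'ES}, 89, 1999.
\bibitem{LC} D. Lippolis and P. Cvitanovi\'c. How well can one resolve the state space of a chaotic map? \emph{Phys. Rev. Lett.}, 104, 2010.
\bibitem{Moor} T. Moor and J. Raisch. Supervisory control of hybrid systems within a behavioural framework. \emph{Systems Control Lett.}, 38, 1999.
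\bibitem{OKB} L. Olja\v ca, T. Kuna, and J. Br\"ocker. Exponential stability and asymptotic properties of the optimal filter for signals with deterministic hyperbolic dynamics. arXiv:2103.01190, 2021.
\bibitem{Simon} B. Simon. \emph{Trace Ideals and Their Applications}. American Mathematical Society, second edition, 2005.
\bibitem{Soudjani} S. Soudjani and A. Abate. Adaptive and sequential gridding procedures for the abstraction and verification of stochastic processes. \emph{SIAM J. Appl. Dyn. Syst.}, 12, 2013.
\bibitem{Source} M. van Zutphen, A. Banse, D. Herceg, G. Delimpaltadakis, and D. J. Antunes. Memory-dependent interval Markov chain abstractions of stochastic dynamics. arXiv:2610.02950, 2026.
\bibitem{Walters} P. Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.
\bibitem{Whiteley} N. Whiteley. Dimension-free Wasserstein contraction of nonlinear filters. arXiv:1708.01582.
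\end{thebibliography}

\end{document}
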